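\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hK}{\widehat K}
\newcommand{\hg}{\widehat g}

\title{A short proof of uniform convergence for\\
one-step smoothing splines instrumental regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beyhum, Lapenta, and Lavergne showed that their smoothing splines estimator
of an instrumental regression converges uniformly together with its first
derivative, and obtained rates under a source condition. We give a short,
self-contained proof of their full theorem. It rests on one identity between
first-order conditions and on the variance of a sample mean, and it uses no
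estimated projection and no regularized inverse. The argument also gives a
finite-sample bound and covers the partly linear model.
\end{abstract}

\section{Introduction}

Our setting is the nonparametric instrumental regression
\begin{equation}\label{model}
Y=g_0(Z)+\varepsilon,\qquad E[\varepsilon|W]=0,
\end{equation}
with a real outcome $Y$, an endogenous regressor $Z\in[0,1]$, and instruments
$W\in\R^p$. Beyhum, Lapenta, and Lavergne (2025), hereafter BLL, estimate
$g_0$ by minimizing an integrated squared moment plus the roughness penalty
$\lambda\int (g'')^2$. Their main result, Theorem 3.1, gives uniform
consistency and uniform rates for the estimator and its derivative.

Penalized instrumental estimators are usually studied by expanding the
regularized inverse of an estimated operator, see Carrasco et al.\ (2007),
Darolles et al.\ (2011), and Florens et al.\ (2011), or H\"amarik et al.\
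(2018) for deterministic operator errors. These expansions are written for a
penalty that is a squared norm. When some directions are not penalized, one
first projects them out, see Florens et al.\ (2012) and Girard and Lapenta
(2026). The roughness penalty vanishes on affine functions, and the proof of
BLL, which is the only one we know of, takes this route. It removes the
affine part with an estimated projection, splits the remaining error into
four stochastic terms and a bias, and recovers the affine part through a
further five-term expansion. The required bounds come from three
supplementary lemmas with fifteen parts in all.

We prove the same theorem without any auxiliary lemma. Three things make
this possible. First, the estimator is never split into affine and nonaffine
parts, so there is no projection to estimate and no coefficient to recover
afterwards. Second, a single identity with two terms replaces both
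expansions, and the Cauchy--Schwarz inequality bounds each term. Third, we
measure the sampling error of the operator in the uniform norm that appears
in the theorem, where it reduces to variances of sample means. Consistency
and the rates for all source exponents then follow from one inequality.

The individual ingredients are classical, and our contribution is to combine
them so that the operator expansions become unnecessary. Controlling a norm
by the fit plus the penalty, as in (\ref{control}) below, is the completion
condition of Morozov (1984). Testing two optimality conditions against the
difference of their solutions is a standard device in variational
regularization, see the survey by Burger (2021). The population penalized
solution serves as an intermediate target in BLL and in Bennett et al.\
(2023), among others, and our bound on its bias is the usual one, see
Carrasco et al.\ (2007, Proposition 3.11). That a small residual offsets poor
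conditioning is known from the perturbation theory of least squares, see
Wedin (1973) and, for penalized matrix problems, Hansen (1989).

Section \ref{sec.est} recalls the estimator. Section \ref{sec.asy} states the
theorem and explains the argument. Section \ref{sec.pl} treats the partly
linear model, and Section \ref{sec.end} concludes. The complete proofs are in
the appendices.

\section{The estimator}\label{sec.est}

Let $(Y_i,Z_i,W_i)$, $i=1,\ldots,n$, be independent copies of $(Y,Z,W)$, and
let $E_n$ denote the sample mean. Let $\cG$ be the Sobolev space of functions
$g:[0,1]\to\R$ with $g'$ absolutely continuous and $g''$ square integrable.
For $f,g\in\cG$, put
\[
\langle f,g\rangle_\cH=\int_0^1 f''(z)g''(z)\,dz,\qquad
\|g\|=\max\Big\{\sup_{[0,1]}|g|,\ \sup_{[0,1]}|g'|\Big\},
\]
and write $\|g\|_\cH$ for the seminorm $\langle g,g\rangle_\cH^{1/2}$. Given
a symmetric probability measure $\mu$ on $\R^p$, let $L^2_\mu$ be the space
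of complex functions that are square integrable for $\mu$. We treat it as a
real Hilbert space, with inner product
$\langle l_1,l_2\rangle_\mu=\operatorname{Re}\int l_1\overline{l_2}\,d\mu$.
Writing $e_W$ for the function $t\mapsto\exp(\mathbf{i}W^\top t)$, the
estimator of BLL is
\begin{equation}\label{estimator}
\hg\in\arg\min_{g\in\cG}S_n(g),\qquad
S_n(g)=\big\|E_n[(Y-g(Z))e_W]\big\|_\mu^2+\lambda\|g\|_\cH^2,
\end{equation}
where $\lambda>0$. BLL show that $\hg$ is a natural cubic spline, a fact we
do not use. Our proof shows that the minimizer exists and is unique on an
event whose probability tends to one. Its definition outside that event does
not matter.

\section{Asymptotic analysis}\label{sec.asy}

Let $\cL$ be the space of affine functions, and let
$\cH=\{h\in\cG:h(0)=h'(0)=0\}$, which is a Hilbert space for
$\langle\cdot,\cdot\rangle_\cH$. Then $\cG=\cL\oplus\cH$. Define the
operators $K,\hK:\cG\to L^2_\mu$ by
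\[
Kg=E[g(Z)e_W],\qquad \hK g=E_n[g(Z)e_W].
\]
The operators called A and B in BLL are the restrictions of $K$ to $\cH$ and
to $\cL$.

\begin{assumption}\label{ass.int}
(a) $E[Y^2]<\infty$; (b) $Z$ takes its values in $[0,1]$; (c) the probability
measure $\mu$ is symmetric and its support is $\R^p$.
\end{assumption}

BLL further require a bounded density for $Z$, an integrability condition on
that density, and a continuous component in $W$. Our proof does not call on
these conditions. The next two assumptions are theirs.

\begin{assumption}\label{ass.comp}
$g_0\in\cG$, and $g=0$ is the only $g\in\cG$ such that $E[g(Z)|W]=0$ a.s.
\end{assumption}

Let $M$ be the orthogonal projection of $L^2_\mu$ onto $(K\cL)^\perp$, and
let $T$ be the restriction of $MK$ to $\cH$.\footnote{Every $l$ in the range
of $K$ satisfies $l(-t)=\overline{l(t)}$. As $\mu$ is symmetric,
$\int l_1\overline{l_2}\,d\mu$ is real for such functions. Hence $T$ is the
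same whether spans in $L^2_\mu$ are real or complex.} We check in the proof
that $T$ is compact and injective. Let $(\sigma_j,\varphi_j,\psi_j)_j$ be its
singular system and let $c_j=\langle g_0,\varphi_j\rangle_\cH$. These
coefficients depend only on the component of $g_0$ in $\cH$, which BLL denote
by $h_0$.

\begin{assumption}\label{ass.source}
$\sum_j\sigma_j^{-2\gamma}c_j^2<\infty$ for some $\gamma>0$.
\end{assumption}

\begin{theorem}[BLL, Theorem 3.1]\label{th.main}
Let Assumptions \ref{ass.int} and \ref{ass.comp} hold, and let
$\lambda\to0$ with $n\lambda\to\infty$. Then
\[
\sup_{z\in[0,1]}|\hg(z)-g_0(z)|\qquad\text{and}\qquad
\sup_{z\in[0,1]}|\hg\,'(z)-g_0'(z)|
\]
tend to zero in probability. When Assumption \ref{ass.source} also holds,
each of them is
\[
O_p\Big(\frac1{\sqrt{n\lambda}}+\lambda^{\frac{\gamma\wedge2}{2}}\Big).
\]
\end{theorem}

Here is the idea of the proof. Write the population penalized solution as
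$g_0-b$, and let $u=\hg-(g_0-b)$. The two first-order conditions give
\[
\|\hK u\|_\mu^2+\lambda\|u\|_\cH^2
=\big\langle E_n[\varepsilon e_W]+(\hK-K)b,\ \hK u\big\rangle_\mu
+\big\langle Kb,\ (\hK-K)u\big\rangle_\mu.
\]
Call the left-hand side $N^2$. The first term on the right is at most
$O_p(n^{-1/2})N$. In the second term, bounding $\|u\|$ by $N$ costs a factor
$\lambda^{-1/2}$. But the population residual $Kb$ is $O(\lambda^{1/2})$,
even without a source condition, and the two factors cancel. Hence
$N=O_p(n^{-1/2})$ and $\|u\|=O_p(1/\sqrt{n\lambda})$.

The resulting bound, (\ref{final}) below, holds in finite samples for all
$\lambda\in(0,1]$ at once. Theorem \ref{th.main} therefore remains true for a
data-driven $\lambda$ such that $\lambda\to0$ and $n\lambda\to\infty$ in
probability. This recovers the uniformity in $\lambda$ that BLL establish in
their supplement to study cross-validation.

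\section{Extension to a partly linear model}\label{sec.pl}

BLL also allow for covariates $X\in\R^q$, through the model
\[
Y=X^\top\eta_0+g_0(Z)+\varepsilon,\qquad E[\varepsilon|W]=0.
\]
The estimator $(\widehat\eta,\hg)$ minimizes the criterion in
(\ref{estimator}) over $\R^q\times\cG$, with $Y-X^\top\eta-g(Z)$ as the
residual.

\begin{assumption}\label{ass.pl}
The components of $X$ are square integrable, $g_0\in\cG$, and $(\eta,g)=0$ is
the only element of $\R^q\times\cG$ such that $E[X^\top\eta+g(Z)|W]=0$ a.s.
\end{assumption}

In this model, $M$ is the projection onto the orthogonal complement of the
functions $E[(X^\top\eta+\ell(Z))e_W]$, $(\eta,\ell)\in\R^q\times\cL$, and
Assumption \ref{ass.source} refers to the corresponding $T$. The next result
contains the theorem in Section 7 of BLL.

\begin{theorem}\label{th.pl}
Theorem \ref{th.main} holds in the partly linear model, with Assumption
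\ref{ass.pl} in place of Assumption \ref{ass.comp}. Its conclusions also
apply to each component of $\widehat\eta-\eta_0$.
\end{theorem}

\section{Concluding remarks}\label{sec.end}

The source condition enters only in the last lines of the proof, where it
bounds an explicit series $\rho(\lambda)$. Any other bound on that series,
for instance a logarithmic one for a severely ill-posed problem, can be
inserted in (\ref{final}). Like BLL, we make no claim that the uniform rates
are optimal.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M.
(2023). Source condition double robust inference on functionals of inverse
problems. arXiv:2307.13793.

Beyhum, J., Lapenta, E., and Lavergne, P. (2025). One-step smoothing splines
instrumental regression. \emph{The Econometrics Journal}, 28(2):176--197.
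arXiv:2307.14867.

Bierens, H. J. (1982). Consistent model specification tests. \emph{Journal of
Econometrics}, 20:105--134.

Burger, M. (2021). Variational regularization in inverse problems and machine
learning. arXiv:2112.04591.

Carrasco, M., Florens, J.-P., and Renault, E. (2007). Linear inverse problems
in structural econometrics: estimation based on spectral decomposition and
regularization. In \emph{Handbook of Econometrics}, volume 6B, pages
5633--5751. Elsevier.

Darolles, S., Fan, Y., Florens, J.-P., and Renault, E. (2011). Nonparametric
instrumental regression. \emph{Econometrica}, 79:1541--1565.

Florens, J.-P., Johannes, J., and Van Bellegom, S. (2011). Identification and
estimation by penalization in nonparametric instrumental regression.
\emph{Econometric Theory}, 27:472--496.

Florens, J.-P., Johannes, J., and Van Bellegom, S. (2012). Instrumental
regression in partially linear models. \emph{The Econometrics Journal},
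15:304--324.

Girard, L. and Lapenta, E. (2026). Average marginal effects in one-step
partially linear instrumental regressions. arXiv:2604.11393.

H\"amarik, U., Kangro, U., Kindermann, S., and Raik, K. (2018).
Semi-heuristic parameter choice rules for Tikhonov regularisation with
operator perturbations. arXiv:1807.05042.

Hansen, P. C. (1989). Perturbation bounds for discrete Tikhonov
regularisation. \emph{Inverse Problems}, 5:L41--L44.

Kress, R. (1999). \emph{Linear Integral Equations}. Springer, second edition.

Morozov, V. A. (1984). \emph{Methods for Solving Incorrectly Posed Problems}.
Springer.

Wedin, P.-\AA. (1973). Perturbation theory for pseudo-inverses. \emph{BIT},
13:217--232.

\endgroup

\section*{Appendix A: Proof of Theorem \ref{th.main}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Besides the Arzel\`a--Ascoli and Riesz representation theorems, we use two
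standard facts.
\begin{itemize}
\item[(i)] If $E|V|<\infty$ and $E[V\exp(\mathbf{i}W^\top t)]=0$ for all
$t\in\R^p$, then $E[V|W]=0$ a.s. This is the uniqueness of Fourier
transforms, see Bierens (1982).
\item[(ii)] A compact injective operator $T$ between Hilbert spaces has a
singular system: $T\varphi_j=\sigma_j\psi_j$ with $\sigma_j>0$, $(\psi_j)_j$
orthonormal, and $(\varphi_j)_j$ an orthonormal basis of the domain. See
Kress (1999, Theorem 15.16).
\end{itemize}
Step 1 controls the uniform norm, Step 2 the sampling errors, and Step 3 the
bias. Step 4 combines them through the first-order condition. Throughout,
$0<\lambda\le1$ and $R=\|g_0\|_\cH$.

\medskip\noindent\textbf{Step 1}.
For $h\in\cH$, integrating from $0$ gives
$\sup|h|\le\sup|h'|\le\|h\|_\cH$. Since $|e_W|=1$,
\begin{equation}\label{embed}
\|Th\|_\mu\le\|Kh\|_\mu\le\sup|h|\le\|h\|\le\|h\|_\cH.
\end{equation}
The operator $K$ is injective on $\cG$. Indeed, if $\|Kg\|_\mu=0$, the
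continuous function $Kg$ vanishes on the support $\R^p$ of $\mu$, so $g=0$ by
(i) and Assumption \ref{ass.comp}. As $\cL$ has finite dimension, there is
then a constant $C_0$ with $\|\ell\|\le C_0\|K\ell\|_\mu$ for all
$\ell\in\cL$. Let $C=C_0+1$. For every $g=\ell+h\in\cL\oplus\cH$,
(\ref{embed}) yields
\begin{equation}\label{control}
\|g\|\le C_0\|Kg-Kh\|_\mu+\|h\|\le C\big(\|Kg\|_\mu+\|g\|_\cH\big).
\end{equation}

\medskip\noindent\textbf{Step 2}.
For a square integrable function $V$ of one observation, let
$D(V)=(E_n-E)[Ve_W]$. At each $t$, this is a centered sample mean with
variance at most $E[V^2]/n$. Integrating in $t$ gives
$E\|D(V)\|_\mu^2\le E[V^2]/n$. By (\ref{model}),
$\xi=E_n[\varepsilon e_W]$ equals $D(\varepsilon)$. As $g_0$ is bounded,
$E[\varepsilon^2]<\infty$, so $\|\xi\|_\mu=O_p(n^{-1/2})$.

Apply $D$ to $g(Z)=g(0)+\int_0^1g'(s)\mathbf{1}(Z>s)\,ds$. By Fubini's
theorem and the triangle inequality, for all $g\in\cG$,
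\begin{equation}\label{noise}
\|(\hK-K)g\|_\mu\le\Delta\|g\|,\qquad
\Delta=\|D(1)\|_\mu+\int_0^1\|D(\mathbf{1}(Z>s))\|_\mu\,ds,
\end{equation}
and $E[\Delta]\le2/\sqrt n$. From now on we work on the event
$\{2C\Delta\le1\}$, which has probability at least $1-4C/\sqrt n$ by Markov's
inequality.

Define $N(g)^2=\|\hK g\|_\mu^2+\lambda\|g\|_\cH^2$. Insert
$\|Kg\|_\mu\le\|\hK g\|_\mu+\Delta\|g\|$ in (\ref{control}) and move
$C\Delta\|g\|\le\|g\|/2$ to the left. This gives
\begin{equation}\label{coercive}
\|g\|\le2C\big(\|\hK g\|_\mu+\|g\|_\cH\big)\le\frac{4C}{\sqrt\lambda}\,N(g).
\end{equation}
As also $\|\hK g\|_\mu\le\|g\|$, $N$ is a Hilbert norm on $\cG$, equivalent
to the complete norm $\|g\|+\|g\|_\cH$. Since $S_n$ is $N^2$ plus a
continuous affine functional, it has a unique minimizer $\hg$ by the Riesz
representation theorem.

\medskip\noindent\textbf{Step 3}.
The unit ball of $\cH$ consists of $1$-Lipschitz functions that vanish at
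$0$, so $T$ is compact by the Arzel\`a--Ascoli theorem and (\ref{embed}). If
$Th=0$, then $Kh\in K\cL$, so $h\in\cL\cap\cH=\{0\}$. Hence (ii) applies. In
particular $\sum_jc_j^2=R^2$, and $\sigma_j\le1$ by (\ref{embed}). Set
\[
b_j=\frac{\lambda c_j}{\sigma_j^2+\lambda},\qquad
\rho(\lambda)=\Big(\sum_jb_j^2\Big)^{1/2}\le R.
\]
Let $h=\sum_jb_j\varphi_j$ and $b=h-\ell$, where $\ell\in\cL$ is such that
$K\ell$ is the orthogonal projection of $Kh$ onto $K\cL$. Then
$\|b\|_\cH=\rho(\lambda)$ and $Kb=Th=\sum_j\sigma_jb_j\psi_j$. Therefore
\begin{equation}\label{bias}
\|b\|\le2C\rho(\lambda)\le2CR,\qquad
\|Kb\|_\mu\le\frac{R\sqrt\lambda}{2}.
\end{equation}
The first bound uses (\ref{control}) and $\sigma_j\le1$, and the second uses
$\sigma_j^2+\lambda\ge2\sigma_j\sqrt\lambda$. Moreover,
\begin{equation}\label{popfoc}
\langle Kb,Kv\rangle_\mu=\lambda\langle g_0-b,v\rangle_\cH
\qquad\text{for all }v\in\cG.
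\end{equation}
To see this, note that $Kb=MKb$. For $v\in\cL$, both sides are thus zero. For
$v=\varphi_j$, the left side is $\langle Kb,T\varphi_j\rangle_\mu
=\sigma_j^2b_j$ and the right side is $\lambda(c_j-b_j)$, which is the same
number. Linearity and continuity on $\cH$ give the general case.

\medskip\noindent\textbf{Step 4}.
Let $u=\hg-g_0+b$, so that $E_n[(Y-\hg(Z))e_W]=\xi+\hK b-\hK u$. The
derivative of $S_n$ at $\hg$ in the direction $u$ is zero. Together with
(\ref{popfoc}), this gives
\[
\langle\xi+\hK b-\hK u,\ \hK u\rangle_\mu
=\lambda\langle\hg,u\rangle_\cH
=\lambda\|u\|_\cH^2+\langle Kb,Ku\rangle_\mu.
\]
Rearrange, then use the Cauchy--Schwarz inequality with (\ref{noise}),
(\ref{coercive}), and (\ref{bias}):
\begin{align*}
N(u)^2&=\langle\xi+(\hK-K)b,\ \hK u\rangle_\mu
+\langle Kb,\ (\hK-K)u\rangle_\mu\\
&\le\big(\|\xi\|_\mu+2CR\Delta\big)N(u)
+\frac{R\sqrt\lambda}{2}\cdot\Delta\cdot\frac{4C}{\sqrt\lambda}\,N(u).
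\end{align*}
Hence $N(u)\le\|\xi\|_\mu+4CR\Delta$. Since $\hg-g_0=u-b$, (\ref{coercive})
and (\ref{bias}) yield
\begin{equation}\label{final}
\|\hg-g_0\|\le
\frac{4C}{\sqrt\lambda}\big(\|\xi\|_\mu+4CR\Delta\big)+2C\rho(\lambda).
\end{equation}
The first term is $O_p(1/\sqrt{n\lambda})$ by Step 2. As $\lambda\to0$, each
$b_j$ tends to zero with $b_j^2\le c_j^2$, so $\rho(\lambda)\to0$ by
dominated convergence. This proves consistency.

For the rates, let $a=(\gamma\wedge2)/2\in(0,1]$. Since $\sigma_j\le1$ and
$2a\le\gamma$,
\[
\frac{\lambda}{\sigma_j^2+\lambda}
\le\Big(\frac{\lambda}{\sigma_j^2+\lambda}\Big)^a
\le\lambda^a\sigma_j^{-\gamma}.
\]
Thus $\rho(\lambda)\le\lambda^a\big(\sum_j\sigma_j^{-2\gamma}c_j^2\big)^{1/2}$,
which is $O(\lambda^{(\gamma\wedge2)/2})$ under Assumption \ref{ass.source}.
\hfill$\square$

\section*{Appendix B: Proof of Theorem \ref{th.pl}}

We run the proof of Appendix A on pairs $\theta=(\eta,g)$, with
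$\R^q\times\cG$, $\R^q\times\cL$, and $\{0\}\times\cH$ in place of $\cG$,
$\cL$, and $\cH$. Let
\[
\|\theta\|=\max\{|\eta_1|,\ldots,|\eta_q|,\|g\|\},\qquad
K\theta=E[(X^\top\eta+g(Z))e_W].
\]
Define $\hK$ in the same way with $E_n$, and let
$\langle\cdot,\cdot\rangle_\cH$ act on the second components only.

Inequality (\ref{embed}) concerns only $\cH$ and still holds. The operator
$K$ is injective by Assumption \ref{ass.pl}, and $\R^q\times\cL$ has finite
dimension, so Step 1 carries over. In Step 2, add
$\sum_{k=1}^q\|D(X^{(k)})\|_\mu$ to $\Delta$, where $X^{(k)}$ is the $k$th
component of $X$. Then (\ref{noise}) holds with $E[\Delta]=O(n^{-1/2})$, and
(\ref{coercive}) follows on an event whose probability tends to one. The
equivalence of norms now uses
$\|\hK\theta\|_\mu\le(1+\sum_kE_n|X^{(k)}|)\|\theta\|$. Steps 3 and 4 are
unchanged, and they give (\ref{final}) for
$\|(\widehat\eta-\eta_0,\hg-g_0)\|$.
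\hfill$\square$

\end{document}
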